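\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\br}[1]{\left(#1\right)}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The soft-DTW divergence can be negative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We disprove the conjecture of Blondel, Mensch and Vert that the soft dynamic time warping divergence is nonnegative for the squared Euclidean cost. Every nonconstant smooth signal gives a counterexample at suitable sampling rates, and no nonzero $C^2$ cost gives a nonnegative divergence at all temperatures. We also determine exactly when the underlying global alignment kernel is positive definite.
\end{abstract}

\section{Introduction}
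A \emph{time series} with values in a set $\Xcal$ is a nonempty finite sequence $x=(x_1,\ldots,x_m)$ of elements of $\Xcal$. An \emph{alignment} of $x$ with $y=(y_1,\ldots,y_n)$ is a lattice path $\pi$ from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. We call the points visited by $\pi$ its \emph{cells}. Given a cost $c(a,b)$ for matching $a$ with $b$, dynamic time warping (DTW) \cite{Sakoe} compares $x$ and $y$ by minimizing
$$
C_\pi(x,y)=\sum_{(i,j)\in\pi}c(x_i,y_j)
$$
over all alignments. Summing $\exp(-C_\pi/\gamma)$ over all alignments, for a temperature $\gamma>0$, gives instead the \emph{global alignment kernel} $K$ \cite{CVBM,Cuturi11}. The function $-\gamma\log K$ is known as \emph{soft-DTW} \cite{CB}.

Because it can be differentiated, soft-DTW is widely used as a loss for averaging, clustering and predicting time series. It is biased, however: as a function of $y$, it is usually not minimal at $y=x$. Blondel, Mensch and Vert \cite{BMV} proposed to correct this by subtracting half of each of the two self-comparisons, and called the result the \emph{soft-DTW divergence}. The same correction turns entropic optimal transport into the Sinkhorn divergence, which is nonnegative for the squared Euclidean cost \cite{Feydy}.

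The soft-DTW divergence is nonnegative whenever $K$ is positive definite. By \cite{CVBM}, this holds if $k/(1+k)$ is positive definite, where $k=e^{-c/\gamma}$. This criterion is applied in \cite{BMV} to the absolute value in dimension one and to a modified quadratic cost. For the squared Euclidean cost, which is the usual choice, it is shown in \cite{BMV} that $y=x$ is a stationary point, and nonnegativity is conjectured on numerical evidence. To our knowledge the conjecture has remained open. We show below that it is false, and that the stationary point need not even be a local minimum. We also show that the sufficient condition of \cite{CVBM} is necessary.

Our interest in the problem comes from Vert's proof that the optimal assignment kernel is not positive definite \cite{Vert}. That proof considers pairs of vertices of a square $ABCD$ under a Gaussian kernel. The pairs $AC$ and $BD$, which form the axis of its impossible configuration, are interleaved: each point of one is equally close to two points of the other, so that two matchings tie. No such tie occurs when a pair is compared with itself. Our two series, the odd and the even integers on a line, are similarly interleaved. The tie is then repeated at every step, and a sum over alignments counts all the ways of resolving it. For a suitable spacing this gain exceeds the cost of the mismatch, and each series is more similar to the other than to itself. This contrasts with unordered data, where summing over transport plans restores positive definiteness \cite{Cuturi12}.

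These results do not put in question the good empirical behaviour reported in \cite{BMV}. The negative values that we exhibit are small, about $\gamma/100$ per time step, and they occur when the squared increments of the series are comparable to $\gamma$. There are also simple remedies, since we prove that the unsquared Euclidean distance is a valid cost in every dimension and at every temperature. With the squared distance, however, a method that minimizes the divergence may move away from a perfect fit.

\section{Main results}
A \emph{cost} on $\Xcal$ is a symmetric function $c:\Xcal\times\Xcal\to[0,\infty)$ that vanishes on the diagonal. A symmetric kernel is \emph{positive definite} if all its finite Gram matrices are positive semidefinite. Logarithms are natural.

\begin{defi}
The \emph{global alignment kernel} of a symmetric function $k:\Xcal\times\Xcal\to[0,\infty)$ is
$$
K(x,y)=\sum_\pi\prod_{(i,j)\in\pi}k(x_i,y_j)\,,
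$$
where $\pi$ runs over the alignments of $x$ with $y$. The product is called the \emph{weight} of $\pi$. For a cost $c$ and $\gamma>0$, we take $k=e^{-c/\gamma}$ and define the \emph{soft-DTW divergence} by
$$
D_\gamma(x,y)=-\gamma\log\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}\,.
$$
\end{defi}

The first theorem disproves the conjecture. We write $x+v$ for the series obtained by adding the vector $v$ to every term of $x$.

\begin{thm}\label{thm:main}
Let $c(a,b)=\|a-b\|^2$ on $\RR^d$, with $d\geq1$, and let $\gamma>0$. Take $v\in\RR^d$ with $\|v\|^2=\gamma\log(3/2)$, and set
$$
x=\br{v,3v,\ldots,(2n-1)v}\,,\qquad y=\br{2v,4v,\ldots,2nv}\,.
$$
Then, for every $n\geq70$,
\begin{equation}\label{eq:main}
D_\gamma(x,y)<-\gamma\,\frac{n-70}{90}\,.
\end{equation}
Moreover, for all large $n$, the function $t\mapsto D_\gamma(x,x+tv)$ has a strict local maximum at $t=0$.
\end{thm}

The failure is not specific to these series or to this cost. Say that a cost on $\RR^d$ is \emph{locally quadratic} if it is of class $C^2$ and, on each compact set, is at least a positive multiple of $\|a-b\|^2$.

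\begin{thm}\label{thm:signal}
Let $c$ be locally quadratic and let $f:[0,1]\to\RR^d$ be nonconstant and of class $C^1$. There exist $\kappa,\varepsilon>0$ such that the following holds for all small enough $\gamma>0$. If $n=\lfloor\sqrt{\kappa/\gamma}\rfloor$ and $x=(f(j/n))_{j=1}^n$, then there is a series $y=(f(t_j))_{j=1}^n$, with $|t_j-j/n|\leq1/(2n)$, such that
$$
D_\gamma(x,y)\leq-\varepsilon\gamma n\,.
$$
\end{thm}

The last theorem describes what can be guaranteed.

\begin{thm}\label{thm:valid}
\begin{enumerate}
\item[(i)] For any symmetric $k\geq0$, the kernel $K$ is positive definite on the set of all time series if and only if $k/(1+k)$ is positive definite on $\Xcal$.
\item[(ii)] If $c(a,b)=\|a-b\|^p$ on $\RR^d$ with $0<p\leq1$, then $D_\gamma(x,y)>0$ for all $\gamma>0$ and all $x\neq y$.
\item[(iii)] If $c$ is any $C^2$ cost on $\RR^d$ other than zero, then $D_\gamma(x,y)<0$ for some $\gamma>0$ and some series $x,y$ of equal length.
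\end{enumerate}
\end{thm}

We record some consequences before turning to the proofs.

\begin{rem}
Inequality (\ref{eq:main}) says that, for a Gaussian $k$ of any bandwidth, $K$ has a $2\times2$ Gram matrix with negative determinant. The linear order in $n$ is optimal. Indeed $K(x,x)\geq1$, and two series of length $n$ have at most $9^n$ alignments, so $D_\gamma\geq-\gamma n\log9$. The proof of (\ref{eq:main}) also applies when alignments are restricted to a band $|i-j|\leq w$ with $w\geq1$. The factor $1/2$ placed in front of the cost in \cite{BMV} only changes the scale.
\end{rem}

\begin{rem}
The modified cost considered in \cite{BMV} is $c=\delta+\log(2-e^{-\delta})$, where $\delta=\|a-b\|^2/2$. At $\gamma=1$ it gives $k/(1+k)=e^{-\delta}/2$, so $D_1\geq0$. This cost is locally quadratic. By Theorem \ref{thm:signal}, the guarantee is therefore lost at all small temperatures if the cost is kept fixed. It is preserved if one uses $\delta+\gamma\log(2-e^{-\delta/\gamma})$ at temperature $\gamma$.
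\end{rem}

\begin{rem}
The \emph{sharp} divergence $S_\gamma$ of \cite{BMV} replaces each term $-\gamma\log K$ by the mean cost of an alignment drawn proportionally to its weight. Thus $S_{1/\lambda}$ is the derivative of $\lambda\mapsto\lambda D_{1/\lambda}$. For the series of Theorem \ref{thm:main}, this function tends to $0$ as $\lambda\to0$, because the lengths are equal, and it is negative at $\lambda=1/\gamma$. Its derivative is therefore negative somewhere. Rescaling the series shows that, for the squared Euclidean cost, the sharp divergence also takes negative values at every temperature.
\end{rem}

\begin{rem}
By continuity, the counterexample persists for the cost $\|a-b\|^p$ when $p$ is close to $2$. We do not determine which exponents in $(1,2)$ give a nonnegative divergence.
\end{rem}

We first treat the cases where the divergence is valid, and then the counterexamples. The first two lemmas prove parts (i) and (ii) of Theorem \ref{thm:valid}.

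\begin{lem}\label{lem:iff}
Let $\chi=k/(1+k)$. Then $K$ is positive definite if and only if $\chi$ is.
\end{lem}
\begin{proof}
Sufficiency is due to \cite{CVBM}, and we recall the argument because we need its formula. We have $0\leq\chi<1$ and $k=\sum_{j\geq1}\chi^j$. An alignment in which each cell is repeated a positive number of times, for a total of $r$ cells, is the same thing as a pair of nondecreasing surjections $\sigma,\tau$ from $\{1,\ldots,r\}$ onto the index sets of $x$ and $y$. Hence
\begin{equation}\label{eq:fock}
K(x,y)=\sum_{r\geq1}\sum_{\sigma,\tau}\prod_{t=1}^r\chi\br{x_{\sigma(t)},y_{\tau(t)}}\,.
\end{equation}
If $\chi(a,b)=\langle e_a,e_b\rangle$ in a Hilbert space, then $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with
\begin{equation}\label{eq:phi}
\Phi(x)=\bigoplus_{r\geq1}\sum_\sigma e_{x_{\sigma(1)}}\otimes\cdots\otimes e_{x_{\sigma(r)}}\,.
\end{equation}

Conversely, suppose that $K$ is positive definite. Let $a^m$ be the constant series with value $a$ and length $m$. By (\ref{eq:fock}),
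$$
K(a^m,b^n)=\sum_{r\geq1}\binom{r-1}{m-1}\binom{r-1}{n-1}\chi(a,b)^r\,.
$$
Note that $\binom{r-1}{m-1}$ is the coefficient of $\zeta^r$ in $(\zeta/(1-\zeta))^m$. Given a real polynomial $P(w)=\sum_{m\geq1}p_mw^m$, write $P(\zeta/(1-\zeta))=\sum_{r\geq1}g_r\zeta^r$. Then
\begin{equation}\label{eq:comb}
(a,b)\mapsto\sum_{m,n}p_mp_nK(a^m,b^n)=\sum_{r\geq1}g_r^2\,\chi(a,b)^r
\end{equation}
is positive definite on $\Xcal$.

Fix a finite subset of $\Xcal$, and $\rho\in(0,1)$ such that $\chi\leq\rho^2$ on it. The map $\zeta\mapsto\zeta/(1-\zeta)$ sends the disc $|\zeta|\leq\rho$ onto a closed disc $\Delta$ that has a real centre, contains $0$ and avoids $-1$. The Taylor polynomials of the inverse map $w/(1+w)$ at this centre are real and converge uniformly on $\Delta$. Subtract from them their values at $0$, which tend to $0$. We obtain polynomials $P$ without constant term for which $P(\zeta/(1-\zeta))\to\zeta$ uniformly on $|\zeta|\leq\rho$. By Parseval's identity,
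$$
(g_1-1)^2\rho^2+\sum_{r\geq2}g_r^2\rho^{2r}\to0\,.
$$
The kernels (\ref{eq:comb}) therefore converge to $\chi$ on our finite set, so $\chi$ is positive definite.
\end{proof}

\begin{lem}\label{lem:norm}
Let $c(a,b)=\|a-b\|^p$ on $\RR^d$, with $0<p\leq1$. For every $\gamma>0$, the kernel $K$ is positive definite and $D_\gamma(x,y)>0$ for $x\neq y$.
\end{lem}
\begin{proof}
Let $g(t)=1/(1+e^{\sqrt t})$. The product formula for $\cosh$ gives
$$
-g'(t)=\frac{1}{8\sqrt t\,\cosh^2(\sqrt t/2)}
=\frac{1}{8\sqrt t}\prod_{j\geq1}\br{1+\frac{t}{(2j-1)^2\pi^2}}^{-2}\,.
$$
Products and pointwise limits of completely monotone functions are completely monotone. Hence $-g'$ is completely monotone, and so is the positive function $g$. Composition with the Bernstein function $t^p/\gamma^2$ preserves this property. By Schoenberg's theorem \cite{Schoenberg}, a completely monotone function that is continuous at $0$ gives a positive definite kernel when applied to $\|a-b\|^2$. Thus $\chi(a,b)=g(\|a-b\|^{2p}/\gamma^2)$ is positive definite, and so is $K$.

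The Cauchy--Schwarz inequality now gives $D_\gamma(x,y)\geq0$, with equality only if $\Phi(x)$ and $\Phi(y)$ are proportional. The lowest nonzero component in (\ref{eq:phi}) is $e_{x_1}\otimes\cdots\otimes e_{x_m}$. Equality therefore forces the lengths to agree and $e_{x_i}$ to be parallel to $e_{y_i}$ for each $i$. Since $\|e_a\|^2=1/2$ and $\chi>0$, this means $\chi(x_i,y_i)=1/2$, that is, $x_i=y_i$.
\end{proof}

We now come to the counterexample. The next lemma bounds the similarity of a steadily moving series with itself, and the following one counts the ties between two interleaved series. Both leave some slack, which is needed for Theorem \ref{thm:signal}.

\begin{lem}\label{lem:self}
If $x$ has length $n$ and $k(x_i,x_j)\leq0.198^{(i-j)^2}$ for all $i,j$, then $K(x,x)\leq1.46^{\,n-1}$.
\end{lem}
\begin{proof}
Let $M_{i,j}$ be the total weight of the paths from $(1,1)$ to $(i,j)$, with $M_{i,j}=0$ if $ij=0$. This array is symmetric, $M_{1,1}\leq1$, and at every other cell
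$$
M_{i,j}=k(x_i,x_j)\br{M_{i-1,j}+M_{i-1,j-1}+M_{i,j-1}}\,.
$$
Set $\Lambda=1.46$, $b_0=1$ and $b_h=0.23\cdot100^{1-h}$ for $h\geq1$. We prove by induction on $i+j$ that
$$
M_{i,j}\leq\Lambda^{\min(i,j)-1}\,b_{|i-j|}\,.
$$
For $i=j$, the induction step follows from $1+2b_1=\Lambda$. For $i-j=h\geq1$, it follows from
$$
0.198^{h^2}\br{b_{h-1}+\frac{b_h+b_{h+1}}{\Lambda}}\leq b_h\,.
$$
This holds for $h=1$ because the left side is less than $0.198\cdot1.16<0.23$. It holds for $h\geq2$ because the left side is less than $5^{-4}\cdot2b_{h-1}<b_h$. Taking $i=j=n$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:cross}
Let $x,y$ have length $n$ and let $\eta\geq0$. If all the values $k(x_i,y_i)$ and $k(x_{i+1},y_i)$ are at least $\frac23e^{-\eta}$, then
$$
K(x,y)\geq0.459\cdot1.4768^{\,n-1}e^{-2\eta n}\,.
$$
\end{lem}
\begin{proof}
Keep only the alignments contained in the list of $2n-1$ cells
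$$
(1,1),\ (2,1),\ (2,2),\ (3,2),\ \ldots,\ (n,n)\,.
$$
Each step of such an alignment advances by one or two places in the list, and both moves are allowed. Give every cell the weight $2/3$. The total weight $w_t$ of the paths ending at the $t$-th cell then satisfies $w_0=0$, $w_1=2/3$ and $w_t=\frac23(w_{t-1}+w_{t-2})$. Hence
$$
w_t=\frac{\lambda_+^t-\lambda_-^t}{\sqrt7}\,,\qquad\lambda_\pm=\frac{1\pm\sqrt7}{3}\,.
$$
Since $\lambda_-<0$, we have $w_{2n-1}\geq\lambda_+^{2n-1}/\sqrt7$. The result follows from $K(x,y)\geq e^{-2\eta n}w_{2n-1}$, $\lambda_+/\sqrt7>0.459$ and $\lambda_+^2>1.4768$.
\end{proof}

For the series of Theorem \ref{thm:main} we have
$$
k(x_i,y_i)=k(x_{i+1},y_i)=\frac23\,,\qquad
k(x_i,x_j)=k(y_i,y_j)=\br{\frac{16}{81}}^{(i-j)^2}\,,
$$
and $16/81<0.198$. Lemmas \ref{lem:self} and \ref{lem:cross} give
$$
\frac{D_\gamma(x,y)}{\gamma}\leq-\log0.459-(n-1)\log\frac{1.4768}{1.46}
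<0.78-0.0114\,(n-1)\,.
$$
Since $69\cdot0.0114>0.78$ and $0.0114>1/90$, this proves (\ref{eq:main}). The next lemma completes the proof of Theorem \ref{thm:main}. From now on we write
$$
\beta=4\log(3/2)=1.6218\ldots\,,\qquad q=e^{-\beta}=16/81\,.
$$

\begin{lem}\label{lem:hessian}
In the setting of Theorem \ref{thm:main}, the function $\theta\mapsto D_\gamma(x,x+2\theta v)$ has zero derivative at $0$. Its second derivative at $0$ is negative for all large $n$.
\end{lem}
\begin{proof}
Self-similarities are invariant under translation, so the function equals $-\gamma\log(Z_n(\theta)/Z_n(0))$, where
$$
Z_n(\theta)=\sum_\pi\exp\Big(-\beta\sum_{(i,j)\in\pi}(i-j-\theta)^2\Big)\,.
$$
Reflection in the diagonal shows that $Z_n$ is even. It remains to prove $Z_n''(0)>0$ for large $n$. Let $w(\pi)$ be the weight of $\pi$ at $\theta=0$, let $|\pi|$ be its number of cells, and let $A(\pi)=\sum_{(i,j)\in\pi}(i-j)$. Then
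\begin{equation}\label{eq:second}
Z_n''(0)=2\beta\sum_\pi w(\pi)\br{2\beta A(\pi)^2-|\pi|}\,.
\end{equation}

Cut $\pi$ at its diagonal cells into \emph{excursions}, considered up to translation along the diagonal. A single step $(1,1)$ on the diagonal counts as an excursion, which we call trivial. For an excursion $e$, define $w(e)$ and $A(e)$ as above. Let $\ell(e)$ be its number of steps and $t(e)$ the amount by which it increases each index, and set
$$
G(e)=2\beta A(e)^2-\ell(e)\,.
$$
Reflecting one excursion preserves the weight of $\pi$ and changes the sign of $A(e)$. The cross terms in $A(\pi)^2$ therefore cancel in (\ref{eq:second}), and
\begin{equation}\label{eq:exc}
\frac{Z_n''(0)}{2\beta}=\sum_\pi w(\pi)\Big(\sum_{e\text{ in }\pi}G(e)-1\Big)\,.
\end{equation}

There are at most $3^\ell$ excursions with $\ell$ steps, and they satisfy $w(e)\leq5^{1-\ell}$ and $|A(e)|\leq\ell^2$. Thus $\sum_ew(e)$ and $\sum_ew(e)|G(e)|$ are finite. The first sum exceeds $1$, since the trivial excursion has weight $1$. Choose $u\in(0,1)$ such that $\sum_ew(e)u^{t(e)}=1$. Under these probabilities $t(e)$ has finite mean and takes the value $1$ with positive probability. The number $r_N=u^NZ_{N+1}(0)$ is the probability that the renewal process with increments $t(e)$ visits $N$. By the renewal theorem \cite[Chapter XIII]{Feller}, $r_N$ tends to a limit $r>0$. Lemma \ref{lem:self} then implies $u\geq1/1.46>2/3$.

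Splitting each path in (\ref{eq:exc}) before and after the excursion $e$ gives
$$
\frac{u^NZ_{N+1}''(0)}{2\beta}
=\sum_ew(e)u^{t(e)}G(e)\sum_{\substack{i,j\geq0\\ i+j=N-t(e)}}r_ir_j\;-\;r_N\,.
$$
After division by $N$, the right side tends by dominated convergence to $r^2B$, where $B=\sum_ew(e)u^{t(e)}G(e)$. We show that $B>0$.

The trivial excursion contributes $-u$. Every other excursion stays on one side of the diagonal, so $|A(e)|\geq\ell(e)-1\geq1$. As $2\beta>3.2$, it has $G(e)>0$. For each $s\geq1$ there are two excursions with exactly $s$ off-diagonal cells, all having $|i-j|=1$. They satisfy $w=q^s$, $t=|A|=s$ and $\ell=s+1$. Keep only those with $s\leq3$. Since $q>0.19$ and $qu>0.13$,
$$
\frac Bu\geq-1+2q\br{1.2+9.8\,qu+24.8\,(qu)^2}>-1+0.38\cdot2.89>0\,.\qedhere
$$
\end{proof}

The following lemma proves part (iii) of Theorem \ref{thm:valid}.

\begin{lem}\label{lem:smooth}
Let $c$ be a nonzero $C^2$ cost on $\RR^d$. Then $D_\gamma$ takes a negative value on series of equal length, either for all small $\gamma$ or for all large $\gamma$.
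\end{lem}
\begin{proof}
The gradient of $c$ vanishes on the diagonal, where $c$ is minimal. Suppose first that, for some $a$, the Hessian of $c(a,\cdot)$ at $a$ is nonzero. By Taylor's formula there is a vector $v$ such that $c(a+sv,a+tv)/(s-t)^2\to1$ as $s,t\to0$ with $s\neq t$. Let $h^2=\gamma\log(3/2)$, and take $x_i=a+(2i-1)hv$ and $y_i=a+2ihv$ for $i\leq70$. As $\gamma\to0$, the values of $k$ on these points tend to those in Theorem \ref{thm:main}. Hence $D_\gamma(x,y)/\gamma$ has a negative limit.

Otherwise $c(a,b)=o(\|a-b\|^2)$ as $\|a-b\|\to0$, uniformly on compact sets. There are then points $a,a',b$ with
\begin{equation}\label{eq:triple}
c(a,a')>2c(a,b)+2c(b,a')\,.
\end{equation}
Indeed, if there were none, $j$ successive bisections of any segment $[a,a']$ would give $c(a,a')\leq4^j\,o(4^{-j})$, and $c$ would vanish identically.

Let $x$ be the constant series $b^n$, and let $y\in\{a,a'\}^n$. Denote by $P_{ij}$ the probability that a uniformly chosen alignment visits $(i,j)$. Expanding the exponentials gives
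$$
\lim_{\gamma\to\infty}D_\gamma(x,y)=\sum_{i,j}P_{ij}\br{c(b,y_j)-\tfrac12c(y_i,y_j)}\,.
$$
The average of this limit over all $y\in\{a,a'\}^n$ is
$$
\frac{2c(a,b)+2c(b,a')-c(a,a')}{4}\sum_{i,j}P_{ij}+\frac{c(a,a')}{4}\sum_iP_{ii}\,.
$$
We have $\sum_{i,j}P_{ij}\geq n$. The number $N_n$ of alignments is a central Delannoy number, and lies between two constant multiples of $(3+2\sqrt2)^n/\sqrt n$ \cite{Banderier}. Since $P_{ii}=N_iN_{n+1-i}/N_n$, we get $\sum_iP_{ii}=O(\sqrt n)$. By (\ref{eq:triple}) the average is negative for large $n$, so the limit is negative for at least one $y$.
\end{proof}

It remains to place the counterexample inside an arbitrary signal. We interleave the samples on a short time interval and leave them unchanged elsewhere.

\begin{proof}[Proof of Theorem \ref{thm:signal}]
Choose $t_*\in(0,1)$ with $f'(t_*)\neq0$. Since $c$ is locally quadratic, Taylor's formula shows that $c(f(s),f(t))/(s-t)^2$ has a limit $\sigma>0$ as $s,t\to t_*$ with $s\neq t$. Set $\kappa=\sigma/\beta$ and $\eta=10^{-4}$. All asymptotic statements refer to $\gamma\to0$, so that $n^2\gamma\to\kappa$. Fix a closed interval $J\subset(0,1)$ around $t_*$, on which $f'\neq0$, such that for small $\gamma$ and all $s,t\in J$,
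\begin{equation}\label{eq:local}
(1-\eta)\beta n^2(s-t)^2\leq\frac{c(f(s),f(t))}{\gamma}\leq(1+\eta)\beta n^2(s-t)^2\,.
\end{equation}
Fix $\alpha<\alpha'$ in the interior of $J$. Put $l=\lfloor\alpha n\rfloor$, $l'=\lfloor\alpha'n\rfloor$ and $m=\lceil\sqrt n\rceil$, and define
$$
y_j=f\br{\frac{j+\theta_j}{n}}\,,\qquad
\theta_j=\frac12\min\left\{1,\frac{(j-l)_+}{m},\frac{(l'-j)_+}{m}\right\}\,.
$$
The series $x$ and $y$ share the prefix $L=(x_1,\ldots,x_l)$ and the suffix $R=(x_{l'},\ldots,x_n)$.

We first bound $K(x,y)$ from below. Alignments of consecutive blocks can be joined by diagonal steps. On the block $l+m\leq j\leq l'-m$ we have $\theta_j=1/2$, so Lemma \ref{lem:cross} applies by (\ref{eq:local}). On the two transition blocks we use the diagonal alignment, whose $O(m)$ cells have weight at least $1/2$. As $1.4768\,e^{-2\eta}>1.47$, we obtain
\begin{equation}\label{eq:lower}
K(x,y)\geq e^{-o(n)}\,K(L,L)\,K(R,R)\,1.47^{\,l'-l}\,.
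\end{equation}

Now let $z$ be either $x$ or $y$. We have $|\theta_i-\theta_j|\leq|i-j|/(2m)$. Hence, for small $\gamma$, (\ref{eq:local}) gives
\begin{equation}\label{eq:z}
1.62\,(i-j)^2\leq\frac{c(z_i,z_j)}{\gamma}\leq2\,(i-j)^2
\end{equation}
whenever the sampling times of $z_i$ and $z_j$ lie in $J$. Call an alignment of $z$ with itself \emph{cheap} if its cost is at most $3\gamma n$. The other alignments have total weight at most $9^ne^{-3n}\leq1/2$, while $K(z,z)\geq1$. Cheap alignments thus carry at least half of $K(z,z)$.

We claim that $|i-j|=o(n)$, uniformly over all cells $(i,j)$ of cheap alignments with $i/n\in J$. Otherwise, along a sequence $\gamma\to0$, there are such cells with $(i/n,j/n)\to(s,t)$, where $s\in J$ and $t\neq s$. Rescale the alignments by $1/n$, interpolate linearly, and parametrize them by the sum of the coordinates. These curves are uniformly Lipschitz. A subsequence converges uniformly to a curve $(\varphi,\psi)$ with nondecreasing coordinates, which starts at $(0,0)$ and passes through $(s,t)$. Every cell costs at most $3\gamma n$, which tends to $0$, so $f\circ\varphi=f\circ\psi$. The arcs $f|_{[0,s]}$ and $f|_{[0,t]}$ therefore have the same length. This contradicts $f'(s)\neq0$ and proves the claim.

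By the claim, (\ref{eq:z}) applies to all cells of a cheap alignment in the $m$ rows $l-2m<i\leq l-m$. Each of these rows is visited, so one of the cells satisfies $(i-j)^2\leq3n/m$, and hence $|i-j|\leq H:=2n^{1/4}$. In the same way there is a cell $(i',j')$ with $l'+m\leq i'<l'+2m$ and $|i'-j'|\leq H$. For large $n$ we have $H<m$, so that $i,j\in[l-3m,l]$ and $i',j'\in[l',l'+3m]$.

Cut the alignment into three pieces at these two cells, keeping each cut cell in both adjacent pieces. Extend every cut end by at most $H$ horizontal or vertical steps to the diagonal, and then along the diagonal. In this way the pieces become self-alignments of $L$, of $W=(z_{l-3m},\ldots,z_{l'+3m})$ and of $R$. For fixed cut cells this operation is injective. It adds or duplicates $O(H)$ off-diagonal cells, each of weight at least $e^{-2H^2}$ by (\ref{eq:z}), and diagonal cells of weight $1$. There are at most $n^4$ choices of cut cells, so
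$$
K(z,z)\leq2n^4e^{O(H^3)}\,K(L,L)\,K(W,W)\,K(R,R)\,.
$$
Lemma \ref{lem:self} applies to $W$, by (\ref{eq:z}) and $e^{-1.62}<0.198$. Since $H^3$ and $m$ are $o(n)$, we get
\begin{equation}\label{eq:upper}
K(z,z)\leq e^{o(n)}\,K(L,L)\,K(R,R)\,1.46^{\,l'-l}\,.
\end{equation}
Combining (\ref{eq:lower}) with (\ref{eq:upper}) for $z=x$ and $z=y$ yields
$$
D_\gamma(x,y)\leq-\gamma n\br{(\alpha'-\alpha)\log\frac{1.47}{1.46}-o(1)}\,,
$$
which proves the theorem.
\end{proof}

\end{document}
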